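# Balance and Query: Nearly Instance-Optimal Approximation of the Pareto Front

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterated Pareto Referent Optimisation (IPRO) approximates a Pareto front with $d$ objectives to tolerance $\tau$ in $O(\tau^{-(d-1)})$ oracle calls. This guarantee ignores the difficulty of the instance. We give a deterministic algorithm, using the same oracle, that on every instance stays within a factor $O_d(\log^{(d+1)/2}(1/\tau))$ of the best randomised algorithm tailored to that instance. The competitor is held to tolerance $0.99\tau$, or any other fixed fraction of $\tau$. No convexity or smoothness is assumed. A lower bound shows that the optimal factor is $\log^{d/2+O(1)}(1/\tau)$, and for two and three objectives we determine it as $\Theta(\log(1/\tau))$. We also give instances on which IPRO needs $\Omega(\tau^{-(d-1)})$ calls under every referent selection rule, while our algorithm needs polylogarithmically many.

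**Keywords:** Multi-objective; Pareto front; Oracle complexity; Instance optimality

## 1 Introduction

A decision-maker facing conflicting objectives needs a set of policies that represents the available trade-offs. In multi-objective reinforcement learning, each such policy may cost a full training run. The number of single-objective problems solved is therefore the natural measure of cost.

Röpke et al. [17] formalise these subproblems as calls to a *Pareto oracle*. Their main complexity result, Theorem 4.3, bounds the number of iterations of IPRO by
$$\prod_{j=1}^d k_j-\prod_{j=1}^d(k_j-1),$$
where $k_j$ is the range of objective $j$ divided by $\tau$, rounded up. On the unit cube this is $\Theta(\tau^{-(d-1)})$. Some fronts need that many points, so the order cannot be lowered uniformly. Other fronts can be approximated and verified with a handful of calls, and the bound does not distinguish the two. We ask whether one algorithm can be nearly as cheap as possible on every instance.

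**Contributions.** We introduce Balanced Pareto Referent Optimisation (BPRO). Let $\mathrm{OPT}_\sigma$ be the fewest expected calls that any correct algorithm needs on the given instance at tolerance $\sigma<\tau$. Put
$$\omega_d=1\quad(d\le3),\qquad \omega_d=(d+1)/2\quad(d\ge4).$$
BPRO makes $O_d\big(\mathrm{OPT}_\sigma\log^{\omega_d}\frac{2}{\tau-\sigma}\big)$ calls (Theorem 4.1). For $\sigma/\tau$ fixed in $(1/2,1)$, this is optimal up to a constant factor when $d\le3$, and the exponent is within $7/2$ of optimal for all $d$ (Theorem 5.1). No choice of selection rule gives IPRO such a guarantee (Theorem 5.2).

## 2 Related work

Papadimitriou and Yannakakis [16] obtain approximate fronts by querying a grid, and Legriel et al. [15] choose queries adaptively. IPRO [17] queries the corners of the undominated region. A recent variant lets user preferences guide the search [18].

The closest earlier work is by Vassilvitskii and Yannakakis [19] and Diakonikolas and Yannakakis [9], who compete with the *size* of the smallest approximate front. For two objectives they also bound the number of calls in terms of that size, so we claim no novelty for the order of our bound when $d=2$. For three objectives they achieve constant size ratios after relaxing the tolerance, and for general $d$ they reduce to set cover. Exact enumeration of $N$ nondominated points takes $O(N)$ subproblems for $d=3$ [8] and $O(N^{\lfloor d/2\rfloor})$ in general [14], but there $N$ counts the entire front. We know of no earlier bound for nonconvex fronts and general $d$ that competes with the optimal number of calls on each instance.

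Our benchmark is instance optimality in the sense of [10, 2]. De Berg et al. [3] study it for Pareto fronts in a different model, where imprecise points are retrieved one at a time. Abo Khamis et al. [1] use dyadic boxes to approach the smallest certificate of a database join, paying a logarithmic factor in every coordinate.

We borrow three ideas. The weight doubling is classical in set cover [4], and the analysis in which each step either learns or covers is modelled on Gupta, Kehne and Levin [12]. In their setting the available sets are known, whereas here each must be tested. Choosing a good test amounts to finding a large biclique in a dominance graph, a Zarankiewicz-type question studied in [6, 5]. Those papers give a constant loss for $d\le3$ and a loss of $\log^{d-3}$ beyond. We prove the weighted statement that we need from scratch. Finally, our lower bound uses a configuration of points and boxes in the style of Chazelle [7], built from Faure's polynomial nets [11].

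## 3 Preliminaries

**Pareto dominance.** We write $x\succeq y$ if $x_j\ge y_j$ for all $j$, and $x>y$ if all these inequalities are strict. A scalar added to a vector is added to every coordinate, and $[n]=\{1,\dots,n\}$. An *instance* is a nonempty compact set $Y\subset(0,1]^d$, namely the expected returns of a policy class after scaling the bounding box. A point $v\in Y$ is Pareto optimal if no other $y\in Y$ has $y\succeq v$. It is weakly Pareto optimal if no $y\in Y$ has $y>v$.

**Pareto oracles.** Given a referent $r\in\mathbb R^d$, an oracle $\Omega$ returns a point of $Y$ that $r$ *admits*, or fails if there is none. There are two types in [17].

- For a *weak* oracle, $r$ admits $y$ if $y>r$, and the answer is weakly Pareto optimal.
- For an *approximate* oracle, $r$ admits $y$ if $y\succeq r$, and the answer is Pareto optimal. We have absorbed into $r$ the shift by $\tau$ used in [17].

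Fix either type. In both, a returned point satisfies $v\succeq r$, and a failure implies that no $y\in Y$ has $y>r$.

**Approximate fronts.** A point $v$ *$\tau$-covers* $y$ if $y\preceq v+\tau$. A set $V\subseteq Y$ is a *$\tau$-front* if every point of $Y$ is $\tau$-covered by a point of $V$.

The definition in [17] is phrased with the distance $\|y-v\|_\infty$, but its finite bound has to be read in our one-sided sense. To see this, take an approximate oracle and $Y=\{(\frac12,1),(1,\frac14)\}$. Any finite list of answers remains legal after adding the Pareto optimal point $(\frac12+\gamma,\frac58)$, for small enough $\gamma>0$. That point is at distance at least $3/8$ from $Y$. So no deterministic algorithm that halts can guarantee the two-sided version for $\tau<3/8$.

**Problem setup.** A possibly randomised algorithm is *correct for $\sigma$* if, for every instance and oracle, with probability at least $2/3$ it halts and the returned points form a $\sigma$-front. Define
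$$\mathrm{OPT}_\sigma(Y)=\inf\ \mathbb E[\text{number of calls on }Y],$$
with the infimum over all algorithms correct for $\sigma$ and all oracles for $Y$. The competitor may thus be designed for $Y$ and paired with its most helpful oracle. Our algorithm knows nothing about $Y$ and must cope with any oracle. Throughout, $d\ge2$ is fixed and $0<\sigma<\tau\le1$.

## 4 Balanced Pareto referent optimisation

BPRO chooses referents for which both possible answers are useful. Complete proofs for this section are in Appendix A.

### 4.1 Algorithm overview

**Pieces.** Let $K=2^L$ be the least power of two with $K\ge2/(\tau-\sigma)$. Put $\varepsilon=1/K$ and $G=\{\varepsilon,2\varepsilon,\dots,1\}^d$. Each $z\in G$ defines a *down-piece* ${\downarrow}z=\{x\in G:x\preceq z\}$ and an *up-piece* ${\uparrow}z=\{x\in G:x\succeq z\}$. We regard these as $2K^d$ distinct objects. One call tests a piece.

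| Piece | Referent | The test passes if | The piece is *sound* if |
|---|---|---|---|
| ${\downarrow}z$ | $z-\tau$ | a point is returned | some $y\in Y$ has $y>z-\tau$ |
| ${\uparrow}z$ | $z-\varepsilon$ | the oracle fails | no $y\in Y$ has $y\succeq z-\varepsilon$ |

A sound piece always passes. Let $B^+$ be the set of pieces of the same kind as $B$ that contain $B$. If $B$ does not pass, then every piece in $B^+$ is unsound.

**Selecting a referent.** BPRO maintains the set $U$ of grid points that lie in no passed piece. It also maintains a probability distribution $w$ on pieces, and we write $w(x)$ for the total weight of the pieces containing $x$. It tests a piece that holds many points of $U$ and is contained in pieces of large total weight. A pass then shrinks $U$, and any other outcome eliminates much weight.

The step budget uses $\Lambda=\ln(2K^d)$ and $\theta=2^{-3^d}\kappa/3$, where
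$$\kappa=2^{-d}\quad(d\le3),\qquad \kappa=3^{-d}(2L+1)^{-(d-1)/2}\quad(d\ge4).$$

**Algorithm 1 (BPRO).** Set $U\leftarrow G$. For $c=1,2,4,\dots$, reset $w$ to the uniform distribution and perform $\lceil20c\Lambda/\theta\rceil$ steps. As soon as $U=\emptyset$, stop and output all returned points. A step is as follows.

1. If some $x\in U$ has $w(x)<1/(4c)$, double the weight of every piece containing $x$ and renormalise.
2. Otherwise, test a piece $B$ that maximises $\min\{|B\cap U|/|U|,\ w(B^+)\}$.
   - If it passes, set $U\leftarrow U\setminus B$.
   - If not, set the weights in $B^+$ to zero and renormalise.

### 4.2 Upper bounding the number of calls

**Theorem 4.1.** *For every instance $Y$ and every oracle, BPRO returns a $\tau$-front after at most*
$$O_d\Big(\mathrm{OPT}_\sigma(Y)\cdot\log^{\omega_d}\frac{2}{\tau-\sigma}\Big)$$
*calls. Its remaining work is polynomial in $1/(\tau-\sigma)$ for fixed $d$.*

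*Proof sketch.* Any correct competitor yields a fractional cover of $G$ by sound pieces, of weight at most three times its expected number of calls. Once $c$ reaches that weight, every doubling moves $w$ towards this cover. When no doubling applies, a biclique lemma provides a piece for which both quantities in step 2 are at least $\theta/(8c)$. Its test either shrinks $U$ or again moves $w$ towards the cover. ∎

Alternating the calls of BPRO with those of another method, and stopping when either finishes, costs a factor of two. Any worst-case guarantee can therefore be kept alongside Theorem 4.1.

### 4.3 Fronts with small approximations

The theorem also gives a bound in terms of the number of policies needed.

**Corollary 4.2.** *If $Y$ has a $\sigma$-front with $N$ points, then BPRO, run with $(\sigma+\tau)/2$ in place of $\sigma$, makes $O_d\big(N^{\lfloor d/2\rfloor}\log^{\omega_d}\frac2{\tau-\sigma}\big)$ calls.*

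Here the full front may be infinite. For three objectives the bound is $O\big(N\log\frac2{\tau-\sigma}\big)$.

## 5 Lower bounds

All instances in this section are finite. Each is therefore the set of returns of the deterministic policies in a one-step multi-objective MDP. Complete proofs are in Appendix B.

### 5.1 Arbitrary algorithms

**Theorem 5.1.** *Let $\tau$ be sufficiently small, $\tau/2<\sigma<\tau$ and $\lambda=\log(1/\tau)$. For every algorithm correct for $\tau$, there are an instance $Y$ and an oracle on which its expected number of calls, divided by $\mathrm{OPT}_\sigma(Y)$, is*

1. *$\Omega(\lambda)$, for every $d\ge2$;*
2. *$\Omega_d\big(\lambda^{h-1}/(\log\lambda)^{h+1}\big)$ with $h=\lfloor(d-3)/2\rfloor$, for every $d\ge7$.*

*Proof sketch.* The first bound comes from binary search. For the second, we hide a few policies, each covering many targets, among a large family of candidates. Decoy policies answer every referent that would probe two candidates at once. Searching for the hidden policies is then hardly cheaper than covering the targets one by one. ∎

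For $\sigma/\tau$ fixed in $(1/2,1)$, the optimal ratio is thus $\Theta(\lambda)$ when $d\le3$. In general it lies between $\lambda^{\lfloor(d-5)/2\rfloor-o(1)}$ and $O_d(\lambda^{(d+1)/2})$.

### 5.2 IPRO

**Theorem 5.2.** *Let $\tau=1/(2k)$ with $k\ge5$ an integer. There are an instance with a $(\tau/2)$-front of $d+1$ points and an approximate oracle on which IPRO, with bounding box $[0,1]^d$ and any selection rule, performs at least $((k-1)/2)^{d-1}$ iterations.*

By Corollary 4.2, BPRO makes $O_d(\log^{\omega_d}k)$ calls on this instance.

## 6 Conclusion

A Pareto oracle suffices to approximate any front with nearly the fewest calls possible for that front. The unavoidable overhead is logarithmic for up to three objectives and $\log^{d/2+O(1)}(1/\tau)$ in general. We leave open the additive constant in this exponent, and whether the overhead drops when $\sigma\le\tau/2$. The results are theoretical: our constants are doubly exponential in $d$, and we assume that the oracle answers correctly.

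## A Theoretical results for BPRO

### A.1 Definitions

A *fractional cover* assigns weights $u(B)\ge0$ to the sound pieces so that $\sum_{B\ni x}u(B)\ge1$ for every $x\in G$. Let $C$ be the least total weight of a fractional cover. For each $x\in G$, at least one of ${\downarrow}x$ and ${\uparrow}x$ is sound, because $\varepsilon<\tau$. Hence $1\le C\le K^d$.

For the biclique lemma we identify $G$ with $\{0,\dots,K-1\}^d$. The *level* $a(s,t)\in\{0,\dots,L\}$ of integers $s\le t$ is the least $a$ with $\lfloor s/2^a\rfloor=\lfloor t/2^a\rfloor$. Their *split* is the first element of the right half of this common dyadic block, or $s$ itself if $s=t$. We use two facts.

- **(D1)** For fixed $t$, a strictly larger level means a strictly smaller $s$. For fixed $s$, it means a strictly larger $t$.
- **(D2)** The split lies in $[s,t]$. It is determined by the level together with either one of $s$ and $t$.

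An *edge* is a pair $e=(x,q)$ of grid points with $x\preceq q$. Its levels are $a_j(e)=a(x_j,q_j)$. For a *pattern* $\pi\in\{-,0,+\}^d$, define $z^\pi(e)\in G$ by
$$z^\pi_j(e)=\begin{cases}x_j&\pi_j=-,\\ \text{the split of }x_j,q_j&\pi_j=0,\\ q_j&\pi_j=+.\end{cases}$$

Consider an ordered pair of edges $(e,\tilde e)$, with $e=(x,q)$, that share a specified end. The pair *follows* $\pi$ if $a_j(\tilde e)=a_j(e)$ whenever $\pi_j=0$, and in addition:

- for a shared upper end, $\tilde e=(\tilde x,q)$, we have $\tilde x_j\le x_j$ whenever $\pi_j=-$;
- for a shared lower end, $\tilde e=(x,\tilde q)$, we have $\tilde q_j\ge q_j$ whenever $\pi_j=+$.

By (D2), following $\pi$ implies $\tilde x\preceq z^\pi(e)$ in the first case and $\tilde q\succeq z^\pi(e)$ in the second.

### A.2 Supporting lemmas

We first show that every competitor pays for a fractional cover.

**Lemma A.1.** $C\le3\,\mathrm{OPT}_\sigma(Y)$.

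*Proof.* Run an algorithm correct for $\sigma$, with a finite expected number of calls, on $Y$ with an oracle $\Omega$. Let $V$ be the set of returned points and $F$ the set of failed referents. For $f\in V\cup F$, no $y\in Y$ has $y>f$. Call $x'\in(0,1]^d$ *settled* if $x'\preceq v+\sigma$ for some $v\in V$, or $x'\succeq f$ for some $f\in V\cup F$.

Each fixed $x'$ is settled with probability at least $2/3$. Indeed, give $Y\cup\{x'\}$ an oracle that agrees with $\Omega$ wherever that answer is still legal. If $x'$ is unsettled, all answers received are still legal. The run on $Y\cup\{x'\}$ with the same random choices is then identical, and it does not $\sigma$-cover $x'$. This has probability at most $1/3$.

Choose $\gamma>0$ with $Y\subset(\gamma,1]^d$. The run produces the following pieces.

- For $v\in V$, take ${\downarrow}z$, where $z$ is the largest grid point with $z\preceq v+\sigma+\frac32\varepsilon$. It is sound because $\frac32\varepsilon<\tau-\sigma$.
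- For $f\in V\cup F$, put $z_j=\varepsilon$ if $f_j\le\gamma$. Otherwise let $z_j$ be the least multiple of $\varepsilon$ that is at least $f_j+\frac32\varepsilon$. If $z\in G$, take ${\uparrow}z$. It is sound because $y\in Y$ and $y\succeq z-\varepsilon$ would imply $y>f$.

Each call produces at most two pieces. For $x\in G$, put $x'_j=\max\{x_j-\frac32\varepsilon,\gamma\}$. If $x'\preceq v+\sigma$, then $x$ lies in the down-piece of $v$. If $x'\succeq f$, then $x$ lies in the up-piece of $f$. So $x$ lies in a produced piece with probability at least $2/3$.

Therefore $u(B)=\frac32\Pr[B\text{ is produced}]$ is a fractional cover. Its weight is at most three times the expected number of calls. ∎

The next two lemmas provide the balanced test.

**Lemma A.2.** *Let $S$ be a probability distribution on edges with a common upper end, and $S'$ one on edges with a common lower end. There is a pattern $\pi$ such that two independent samples from $S$ follow $\pi$ with probability at least $\kappa$, and the same holds for $S'$.*

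*Proof.* We repeatedly use that exchanging the two samples preserves their distribution.

Suppose first that $d\le3$. For a pair from $S$, the set $\{j:\tilde x_j\le x_j\}$ takes some value $I$ with probability at least $2^{-d}$. By exchange, it contains the complement $I^c$ with probability at least $2^{-d}$. Define $I'$ in the same way for $S'$, using $\{j:\tilde q_j\ge q_j\}$. The sets $I,I'$ divide $[d]$ into four parts, one of which is empty. So some $A\in\{I,I^c\}$ and $A'\in\{I',I'^c\}$ satisfy $A\cup A'=[d]$. Take $\pi=-$ on $A$ and $\pi=+$ elsewhere.

Now let $d\ge4$. Put $n=d-1$, $M=(2L+1)^{-n/2}$ and $a(e)=(a_1(e),\dots,a_n(e))$. Let $p(u)$ and $p'(u)$ be the probabilities that $a(\tilde e)-a(e)=u$ for a pair from $S$ and from $S'$, respectively. Both functions are even. By Cauchy–Schwarz, both are maximised at $u=0$.

*Case 1: $p(0)\ge M$.* For a pair from $S$, the set $\{j\le n:\tilde x_j>x_j\}$ is disjoint from the corresponding set of the exchanged pair. One of the two has size at most $n/2$. Hence there is a fixed $J\subseteq[n]$ with $|J|\le n/2$ such that, with probability at least $M/2^{n+1}$, this set equals $J$ and $a(\tilde e)=a(e)$.

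Take $\pi=0$ on $J$, $\pi=-$ on $[n]\setminus J$, and $\pi_d=+$. The pairs just described follow $\pi$. A pair from $S'$ has equal levels on $J$ with probability at least $(L+1)^{-|J|}\ge M$. By exchange, at least half of this probability also has $\tilde q_d\ge q_d$, and those pairs follow $\pi$.

*Case 2: $p'(0)\ge M$.* This is Case 1 with the two ends, and the signs $+$ and $-$, interchanged.

*Case 3: $p(0),p'(0)<M$.* For independent $e\sim S$ and $e'\sim S'$, the sum $a(e)+a(e')$ takes at most $(2L+1)^n$ values. Two independent copies of it therefore coincide with probability at least $M^2$. That is,
$$\sum_u p(u)\,p'(-u)\ge M^2.$$
Let $p_0(u)$ be the probability that a pair from $S$ has level difference $u$ and $\tilde x_d\le x_d$. Exchange gives $p_0(u)+p_0(-u)\ge p(u)$. Since $p'$ is even, $\sum_up_0(u)p'(-u)\ge M^2/2$.

Group the vectors $u$ into $3^n$ classes by the signs of their coordinates. Some class $W$ contributes at least $3^{-d}M^2$ to the last sum. Both factors in every term are below $M$, so
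$$\sum_{u\in W}p_0(u)\ge3^{-d}M\qquad\text{and}\qquad\sum_{u\in W}p'(-u)\ge3^{-d}M.$$
For $j\le n$, let $\pi_j$ be $-$, $0$ or $+$ according as $u_j$ is positive, zero or negative on $W$. Let $\pi_d=-$. By (D1), the pairs counted in these two sums follow $\pi$.

In all three cases both probabilities are at least $3^{-d}M=\kappa$. ∎

**Lemma A.3.** *Let $\mu,\nu$ be nonnegative measures on $G$, each of total mass at most one, with $(\mu\times\nu)\{(x,q):x\preceq q\}\ge\rho>0$. Then some $z\in G$ has $\mu({\downarrow}z)\ge\theta\rho$ and $\nu({\uparrow}z)\ge\theta\rho$.*

*Proof.* Put $\chi=2^{-3^d}$, so that $\theta=\chi\kappa/3$. Colour each edge $e$ by the set of patterns
$$\Gamma(e)=\{\pi:\mu({\downarrow}z^\pi(e))\ge\theta\rho\}.$$
Some colour class $H$ has mass at least $\chi\rho$. Since $\mu$ and $\nu$ have mass at most one, there is a point $q^\circ$ whose lower neighbours in $H$ have $\mu$-mass at least $\chi\rho$. Likewise, there is a point $x^\circ$ whose upper neighbours in $H$ have $\nu$-mass at least $\chi\rho$.

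Let $S$ and $S'$ be the distributions on the $H$-edges at $q^\circ$ and at $x^\circ$ obtained by conditioning $\mu$ and $\nu$. Take $\pi$ from Lemma A.2 and average over the first sample of each pair. This gives edges $e,e'\in H$ with
$$\mu({\downarrow}z^\pi(e))\ge\kappa\chi\rho\ge\theta\rho,\qquad \nu({\uparrow}z^\pi(e'))\ge\kappa\chi\rho\ge\theta\rho.$$
Thus $\pi\in\Gamma(e)=\Gamma(e')$, and $z=z^\pi(e')$ satisfies both inequalities. ∎

Finally, we need a way to bound the benchmark from above.

**Lemma A.4.** *Let $P,F\subset\mathbb R^d$ be finite sets such that*

1. *for every $p\in P$, some $y\in Y$ has $y>p$;*
2. *for every $f\in F$, no $y\in Y$ has $y\succeq f$;*
3. *every $x\in(0,1]^d$ has $x\preceq p+\sigma$ for some $p\in P$, or $x>f$ for some $f\in F$.*

*Then $\mathrm{OPT}_\sigma(Y)\le|P|+|F|$.*

*Proof.* Query all of $P\cup F$. If the calls in $P$ succeed and those in $F$ fail, stop. By (3), the returned points then form a $\sigma$-front, whatever the instance. Otherwise, query a sufficiently fine grid. This algorithm is correct for $\sigma$, and by (1) and (2) it stops after the first stage on $Y$. ∎

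### A.3 Proof of Theorem 4.1

**Correctness.** Sound pieces are never deleted, so they keep positive weight and renormalisation is always possible. Suppose $U=\emptyset$. Round $y\in Y$ up to $x\in G$, so that $x-\varepsilon<y\preceq x$. The point $x$ lies in a passed piece. This cannot be an up-piece ${\uparrow}z$, since $y>z-\varepsilon$ would force the oracle to return a point. So it is a down-piece ${\downarrow}z$, whose test returned a point $v\succeq z-\tau\succeq y-\tau$.

**Every test is balanced.** In step 2, let $\mu$ be uniform on $U$. Then $\sum_x\mu(x)w(x)\ge1/(4c)$, so one of the two kinds of pieces contributes at least $1/(8c)$ to this sum. Regard the weights of that kind as a measure $\nu$ on the corners $z$. Apply Lemma A.3 to $(\mu,\nu)$ for down-pieces, or to $(\nu,\mu)$ for up-pieces. It shows that the selected piece satisfies
$$\frac{|B\cap U|}{|U|}\ge\frac{\theta}{8c},\qquad w(B^+)\ge\frac{\theta}{8c}.$$

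**A phase with $c\ge C$ finishes.** Let $u$ be an optimal fractional cover, and put $\Psi=\sum_Bu(B)\ln w(B)$, summed over its support. At the start of the phase $\Psi=-C\Lambda$, and always $\Psi\le0$. There are three kinds of steps.

- A doubling at $x$ increases $\Psi$ by at least $\ln2-C\ln(1+\frac1{4c})\ge\ln2-\frac14>\frac13$.
- A test that does not pass deletes only unsound pieces. Renormalising increases $\Psi$ by $-C\ln(1-w(B^+))\ge C\theta/(8c)$.
- A passed test leaves $\Psi$ unchanged and multiplies $|U|$ by at most $1-\theta/(8c)$.

So there are at most $3c\Lambda$ doublings and at most $8c\Lambda/\theta$ tests that do not pass. After $\lceil8c\Lambda/\theta\rceil$ passed tests, $|U|\le K^de^{-\Lambda}<1$. These three counts sum to at most $20c\Lambda/\theta$, so $U$ becomes empty within the budget.

**Total cost.** The last phase has $c<2C$, and the budgets grow geometrically. The number of steps is therefore $O(C\Lambda/\theta)=O_d(CL^{\omega_d})$. Lemma A.1 and $L=O(\log\frac2{\tau-\sigma})$ give the bound on calls. Since $C\le K^d$ and each step can be done by enumerating pieces and grid points, the remaining work is polynomial in $K$. ∎

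### A.4 Proof of Corollary 4.2

We use the known bound on local bound sets [13, 14]. Given $N$ points in $(0,\infty)^d$, the set of $x\in(0,\infty)^d$ that are $\preceq$ none of them is a union of $O_d(N^{\lfloor d/2\rfloor})$ open orthants $\{x:x>f\}$.

Let $V$ be a $\sigma$-front of size $N$. Put $\sigma'=(\sigma+\tau)/2$ and $P=V-(\sigma'-\sigma)/2$. Let $F$ be the set of corners $f$ for the points $P+\sigma'$. Conditions (1) and (3) of Lemma A.4 hold at tolerance $\sigma'$.

For (2), note that each $y\in Y$ has $y<p+\sigma'$ for some $p\in P$. If $y\succeq f$, then for small $\gamma>0$ we would have $f<y+\gamma\preceq p+\sigma'$, contrary to the definition of $F$. Hence $\mathrm{OPT}_{\sigma'}(Y)=O_d(N^{\lfloor d/2\rfloor})$, and Theorem 4.1 applies. ∎

## B Theoretical results for the lower bounds

### B.1 Proof of Theorem 5.1, first bound

Let $n=\lfloor1/(2\tau)\rfloor$ and $y^i=(2i\tau,\,1-i\tau^2/8,\,1,\dots,1)$ for $i\in[n]$. For $t\in[n]$, put $Y_t=\{y^1,\dots,y^t\}$. All its points are Pareto optimal. Lemma A.4, with
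$$P=\{y^t-\sigma/2\},\qquad F=\{(2t\tau+\sigma/4,0,\dots,0)\},$$
gives $\mathrm{OPT}_\sigma(Y_t)\le2$.

Let the oracle return the admitted point of least index. As $t$ varies, each referent has at most two possible answers. A $\tau$-front of $Y_t$ must contain $y^t$, so a correct run determines $t$.

With its random choices fixed, an algorithm is therefore correct within $T$ calls for at most $2^T$ values of $t$. Take $T=\lfloor\log_2(n/6)\rfloor$ and $t$ uniform. The algorithm exceeds $T$ calls with probability at least $\frac23-\frac16$. So for some $t$ its expected number of calls is $\Omega(\lambda)$. ∎

### B.2 Proof of Theorem 5.1, second bound

**Parameters.** Here $h\ge2$. For an integer $\ell\ge2$, let $R=\binom{\ell+h-2}{h-1}$, which is at least $h$. Let $b$ be the least prime with $b\ge R$, so that $b\le2R$. Put $n=b^\ell$ and $m=(n+1)^{2h}$. Choose $\ell$ maximal subject to $4\tau m\le1$. Then
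$$\ell=\Theta_d(\lambda/\log\lambda),\qquad b=\Theta_d\big((\lambda/\log\lambda)^{h-1}\big).$$

**Points and lines.** Consider the $n$ polynomials $f\in\mathbb F_b[X]$ of degree below $\ell$. For $i\in[h]$, expand $f$ in powers of $X-i$. Read the coefficients, constant term first, as the base-$b$ digits of an integer $\phi_i(f)\in\{0,\dots,n-1\}$. Put
$$\iota(f)=\big(1+\phi_i(f),\ n-\phi_i(f)\big)_{i\in[h]}\in[n]^{2h}.$$
These vectors are pairwise incomparable.

For each of the $R$ vectors $a\in\mathbb Z_{\ge0}^h$ with sum $\ell-1$, let $g_a=\prod_i(X-i)^{a_i}$. A *line* is a set $A=f+\mathbb F_bg_a$. Each line has $b$ points, and each point is on $R$ lines. Two distinct lines share at most one point, because the $g_a$ are distinct and monic.

Let $q_A$ be the coordinatewise maximum of $\iota$ on $A$. We claim that $\iota(f')\preceq q_A$ only if $f'\in A$. All members of $A$ share the first $a_i$ digits of $\phi_i$. If $\iota(f')\preceq q_A$, then $\phi_i(f')$ lies between two of their values and so shares those digits too. Thus $g_a$ divides $f'-f$, and comparing degrees gives $f'\in A$.

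For $k\in[m]$, call $(\iota(f),k,m+1-k)$ a *target* and $(q_A,k,m+1-k)$ a *candidate*. There are $N=nm$ pairwise incomparable targets and $NR/b$ candidates. Each candidate dominates exactly $b$ targets, and each target is dominated by exactly $R$ candidates. Two distinct candidates dominate at most one common target.

**The instance.** Choose $g$ with $\tau/2<g<\sigma$, and put $\zeta=(\sigma-g)/4$. Write $\langle u,s\rangle=(2\tau u,s)\in\mathbb R^{2h+3}$, and call $s$ the *height*. If $d=2h+4$, append a coordinate equal to $1$ to all points and equal to $0$ to the referents in $F$ below.

The instance $Y$ always contains the following *public* points:

- the *floor* $(1,\dots,1,\tau)$;
- the point $\langle t,\tau+2g\rangle$ for every target $t$;
- the *decoy* $\langle q\wedge q',\tau+g+\zeta\rangle$ for all distinct candidates $q,q'$, where $\wedge$ is the coordinatewise minimum.

In addition, each candidate point $\langle q,\tau+g\rangle$ is *present* in $Y$ independently with probability $p=(\ln b)/R$.

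**The oracle.** If $r$ admits a public point, return a maximal admitted public point, chosen by a fixed rule. It is Pareto optimal in $Y$. Indeed, candidate points are lower than targets and decoys, and their first coordinate is smaller than that of the floor.

Otherwise, $r$ admits at most one candidate point, since admitting two would mean admitting their decoy. Return that point if it exists and is present, and fail if not. A point returned in this way is the only admitted point of $Y$, so it is Pareto optimal.

**The algorithm needs many calls.** The floor $\tau$-covers no target point, because $2g>\tau$. The integer coordinates are spaced $2\tau$ apart. So every other public point $\tau$-covers at most one target point, and a candidate point covers $b$.

Each call inspects at most one candidate. At its first inspection, a candidate is present with probability $p$, independently of the past. The expected number of target points covered within $T$ calls is therefore at most $T(1+pb)\le T(1+2\ln b)$.

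Take $T=\lfloor N/(12(1+2\ln b))\rfloor$. By Markov's inequality, all target points are covered within $T$ calls with probability at most $1/12$. A correct algorithm thus exceeds $T$ calls with probability at least $7/12$.

**The benchmark is small.** We apply Lemma A.4. Let $P$ consist of $y-\zeta$, where $y$ ranges over the floor, the present candidate points, and the target points whose target is dominated by no present candidate. Condition (1) is clear.

Put $\psi(0)=0$ and $\psi(i)=2\tau i+\zeta$ for $i\ge1$, acting coordinatewise on vectors. Let $F$ consist of:

- the referent $(0,\dots,0,\tau+2g+2\zeta)$;
- $(\psi(u),0,0,\tau+g+2\zeta)$ for each $u\in\{0,\dots,n\}^{2h}$ such that no $f$ has $\iota(f)>u$;
- $(0,\dots,0,\psi(i),\psi(m-i),\tau+g+2\zeta)$ for $0\le i\le m$.

No point of $Y$ is as high as the first referent. Only target points can be as high as the others, and their remaining coordinates exclude every target. So condition (2) holds, and $|F|\le2m+2$.

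For (3), let $x\in(0,1]^d$, and note that $\sigma-\zeta=g+3\zeta$. If the height of $x$ is at most $\tau+g+2\zeta$, the member of $P$ coming from the floor covers it. If the height exceeds $\tau+2g+2\zeta$, the first referent applies.

Otherwise, for $j\le2h+2$ let $u_j$ be the largest integer with $\psi(u_j)<x_j$, capped at $n$ for $j\le2h$ and at $m$ for the other two coordinates. Suppose that $x$ strictly exceeds no member of $F$. Then some $\iota(f)$ exceeds $(u_1,\dots,u_{2h})$ strictly, and $u_{2h+1}+u_{2h+2}\le m-1$. Hence some target $t$ has $t>u$, and so $x_j\le2\tau t_j+\zeta$ for all $j\le 2h+2$. Thus $x$ is $\sigma$-covered by the member of $P$ coming from $t$ or from a present candidate dominating $t$.

Finally, using $(1-p)^R\le1/b$ and $m\le N/b$,
$$\mathbb E\big[|P|+|F|\big]\le1+\frac{pNR}{b}+N(1-p)^R+2m+2\le\frac Nb(\ln b+4).$$
So $\mathrm{OPT}_\sigma(Y)\le4(N/b)(\ln b+4)$ with probability at least $3/4$.

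**Conclusion.** With probability at least $\frac7{12}-\frac14=\frac13$, this bound holds and the algorithm exceeds $T$ calls. Hence some fixed $Y$ satisfies the bound and forces at least $T/3$ expected calls. The ratio is
$$\Omega(b/\ln^2b)=\Omega_d\big(\lambda^{h-1}/(\log\lambda)^{h+1}\big).\qquad∎$$

### B.3 Proof of Theorem 5.2

**The algorithm.** We recall Algorithm 1 of [17]. It keeps found points $V$, lower bounds $\mathcal L$, failed bounds $\mathcal C$ and upper bounds $\mathcal U$. Initially $\mathcal L=\{0\}$, and $\mathcal U$ contains only the ideal point.

Adding a point $v$ to $V$ replaces each $l\in\mathcal L$ with $l<v$ by the $d$ vectors $(l_{-j},v_j)$, and then prunes $\mathcal L$ to its minimal elements. The maximisers of the individual objectives are added first. Each iteration selects some $l\in\mathcal L$ and, in our convention, queries $l+\tau$. On failure, $l$ moves to $\mathcal C$. The set $\mathcal U$ is updated symmetrically, using the returned point or the failed $l$. The loop ends when every $u\in\mathcal U$ is within distance $\tau$ of $V$.

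Induction on the updates gives two invariants.

- **(I1)** No $l\in\mathcal L$ has $l<v$ for any $v\in V$.
- **(I2)** If $x>0$ is $\preceq$ no point of $V$, then $x>l$ for some $l\in\mathcal L\cup\mathcal C$.

**The instance.** Let $v^j$ have coordinate $j$ equal to $1$ and all others equal to $\tau$. Let $Y$ consist of $v^1,\dots,v^d$ and the points
$$y(t)=\Big(\tau t,\ \frac12-\frac{\tau}{4dk}\sum_jt_j\Big),\qquad t\in[k]^{d-1}\setminus\{(1,\dots,1)\}.$$
All these points are Pareto optimal. The $v^j$ are the initial maximisers, and together with $y(k,\dots,k)$ they form a $(\tau/2)$-front.

The first $d-1$ coordinates of any lower bound $l$ are multiples of $\tau$. Its last coordinate is $0$, $\tau$, or greater than $\frac12-\frac\tau4$. Call $l$ *open* if $l_j<\frac12$ for all $j<d$ and $l_d\le\tau$.

For an open $l\in\mathcal L$, the oracle returns $y(t)$ with $t_j=l_j/\tau+1$. This answer is legal, since (I1) for $v^d$ gives $t\ne(1,\dots,1)$. For any other $l\in\mathcal L$ the oracle must fail: no $y(t)$ is admitted, and (I1) excludes the $v^j$.

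**Each iteration gains little.** Let $T\subseteq[k]^{d-1}$ be the downward closure of the indices returned so far. Suppose that $l$ yields $y(t)$ and that $t_j\ge3$. We claim that $t-\mathbf e_j$ was already in $T$, where $\mathbf e_j$ is the $j$-th unit vector.

If not, $x=(\tau(t-\mathbf e_j),\,l_d+\tau/2)$ is dominated by no previously returned $y(\cdot)$. Since $x_j\ge2\tau$, the only initial point that could dominate $x$ is $v^j$. That would give $v^j>l$, contrary to (I1). So (I2) provides $l'<x$ in $\mathcal L\cup\mathcal C$. The possible coordinate values force $l'\preceq l-\tau\mathbf e_j$. Then $l'$ is open and hence lies in $\mathcal L$, which contradicts pruning.

Consequently, every new element $s$ of $T$ has $s_j=t_j$ where $t_j\ge3$, and $s_j\le2$ elsewhere. Each iteration adds at most $2^{d-1}$ elements to $T$.

**The loop cannot stop early.** Let $x^*=(\frac12,\dots,\frac12,\frac14)$. It is not strictly above any point of $V$ or any failed bound. So whenever an upper bound $u\succeq x^*$ is replaced, one of its replacements is still $\succeq x^*$. Thus $\mathcal U$ always contains such a $u$.

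Termination therefore requires some $v\in V$ with $v\succeq x^*-\tau$. Since $\tau\le1/10$, this is no $v^j$. It must be a point $y(t)$ with all $t_j\ge k-1$. Then $|T|\ge(k-1)^{d-1}$, which takes at least $((k-1)/2)^{d-1}$ iterations. ∎
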